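# A typical high-dimensional VAR is almost a stationary spatial dynamic panel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *stationary spatial dynamic panel data* (*SDPD*) model of Parrella (2016), with a latent spatial matrix, has been proposed as a substitute for vector autoregressions (*VAR*). Its autoregressive matrix must have real eigenvalues, which a Gaussian matrix of order $p$ has with probability $2^{-p(p-1)/4}$. We ask how large the resulting misspecification is, and show that it vanishes even when summed over all $p^2$ coefficients. A matrix with independent $N(0,1/p)$ entries has squared Frobenius norm about $p$, yet it lies at squared distance $O(p^{-1/5}\log^2p)$ from a real nilpotent matrix. Hence the law of a short panel from a typical VAR is close in total variation to that of a stationary SDPD process. We also show that the squared distance is of larger order than $1/p$, that the latent spatial filter must be nearly singular, and that negatively correlated feedback between the series destroys the approximation.

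## 1 Introduction

Spatial dynamic panels describe $p$ time series through a weight matrix and a few coefficients per series; see Dou, Parrella and Yao (2016). Parrella (2016) introduced a constrained version, the *stationary SDPD* model
$$
[I_p-D(\lambda_0)W]\,y_t=D(\lambda_1)[I_p-D(\lambda_0)W]\,y_{t-1}+\varepsilon_t, \tag{1.1}
$$
where $W$ is the spatial matrix and $D(\lambda)$ is the diagonal matrix with diagonal $\lambda$. That paper proposes to use (1.1) in place of a general VAR by treating $W$ as latent. Its Corollary 1 and the discussion after it identify the obstacle: the autoregressive matrix must be diagonalizable with real eigenvalues.

This rules out almost all exact representations. Let $G$ be a $p\times p$ matrix with independent $N(0,1/p)$ entries. Its eigenvalues fill the unit disc, and they are all real with probability $2^{-p(p-1)/4}$ (Edelman, 1997). A model, however, only has to be close to the truth. So we ask: *how far is a typical VAR from having a latent spatial matrix?*

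Noferini and Poloni (2021) give a local optimization method for the nearest matrix with real eigenvalues. For $G$, triangularizing the $2\times2$ blocks of the real Schur form gives a squared Frobenius distance of order $p$, and we know of no published bound of smaller order. The strongest related bound we know concerns *complex* Gaussian matrices. For these, the tube inequality of Klartag (2018), applied to the $p$ equations defining nilpotency, gives squared distance at most $1+o(1)$. That argument uses holomorphy. Approximation by nilpotents in the operator norm of a Hilbert space is classical (Apostol, Foiaş and Voiculescu, 1974). Guionnet, Wood and Zeitouni (2014) study the opposite effect, in which small noise spreads out the spectrum of a nilpotent matrix.

We obtain three kinds of results. First, the squared distance from $G$ to the real nilpotent matrices tends to zero at a polynomial rate. The main tool is that a large Gaussian matrix can absorb a prescribed finite linear system at a small cost.

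Second, for the VAR with coefficient matrix $aI_p+\sigma G$, there is a stationary SDPD process that no test can distinguish from it with $T=o(p^{1/5}/\log^2p)$ observations of all $p$ series.

Finally, we describe the limits of the approximation: a lower bound on the distance, the conditioning it requires, and its exact cost under negatively correlated feedback.

Section 2 sets up the problem, section 3 outlines the construction, and section 4 states the main results. Proofs are collected in the Appendix.

## 2 The stationary SDPD model with a latent spatial matrix

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm, which is never normalized. The letters $C,c$ denote positive constants. The assumptions of Parrella (2016) are:

- A1) $\lambda_1\in(-1,1)^p$ is not a constant vector;
- A2) $\lambda_0$ is real and the spatial filter $S=I_p-D(\lambda_0)W$ is invertible;
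- A3) the errors are centred and serially independent, with a finite moment of order greater than four (they may be cross-correlated);
- A4) $W$ is invertible and has zero diagonal.

The reduced form of (1.1) is a VAR with matrix $S^{-1}D(\lambda_1)S$. Let $\mathcal S_p$ be the set of these matrices as $\lambda_0,\lambda_1$ and $W$ vary. By Lemma 1, its closure consists of the real matrices with all eigenvalues in $[-1,1]$.

The process to be approximated is
$$
y_t=Ay_{t-1}+\varepsilon_t^*,\qquad A=aI_p+\sigma G,\qquad \sigma>0,\quad |a|+\sigma<1, \tag{2.1}
$$
with independent $N(0,I_p)$ errors. The matrix $G$ is drawn once and then held fixed.

Let $d_{\mathbb R}(X)$ be the Frobenius distance from $X$ to the real matrices with real spectrum. Let $d_0(X)$ be its distance to the real nilpotent matrices. Then
$$
\sigma\, d_{\mathbb R}(G)\le\inf_{B\in\mathcal S_p}\|A-B\|_F\le\sigma\, d_0(G). \tag{2.2}
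$$
Both distances are 1-Lipschitz and invariant under orthogonal similarity.

## 3 Approximation procedure

Partition $G$ into blocks $G_{ij}$ of sizes $k,k,p-2k$. Given an orthogonal matrix $O$ of order $2k$, with $k\times k$ blocks $O_{ij}$, put
$$
P_O=\begin{pmatrix}O_{11}&0&G_{13}\\ O_{21}+O_{12}^\top&O_{22}^\top&0\\ 0&G_{32}&G_{33}\end{pmatrix}. \tag{3.1}
$$
This overwrites $k$ columns and $k$ rows of $G$, which is a large change. After a change of basis, however, the two laws are close.

**Theorem 1.** *Let $N\ge3$ and $2k(N+1)\le p$, and let $O$ be deterministic. If $f$ is 1-Lipschitz for the Frobenius norm and invariant under orthogonal similarity, then, with an absolute constant $C$,*
$$
|\mathbb Ef(G)-\mathbb Ef(P_O)|\le C\Big(\frac kN+\frac{k^2N\log N}{p}+\frac{k^3N^3}{p^2}\Big)^{1/2}.
$$

We take $k=3m$ and bound $\mathbb E\,d_0(P_O)$ in three steps.

1. Choose $O$ so that $O_{21}+O_{12}^\top$ is small, $O_{22}$ is nilpotent, and $O_{11}$ contains a prescribed all-pass filter of order $m$. Deleting the small block makes (3.1) block triangular after a reordering.
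2. Multiply the state matrix of the filter by $1+C(\log p)/m$. This raises its gain by a large power of $p$. If the filter is matched to $G_{33}$, a tiny feedback then moves every eigenvalue to zero.
3. Some fixed filter matches $G_{33}$ with probability at least $p^{-Cm}$. Gaussian concentration turns a bound on this rare event into a bound on the mean.

**Remark 1:** Theorem 1 is a probabilistic relative of the absorption theorem of Voiculescu (1976). Its proof combines a block version of the Householder reduction of Gaussian matrices (Trotter, 1984) with an approximation of shifts in the spirit of Berg (1975). Step 1 adapts the unitary dilation of Halmos (1950). Step 2 is pole placement by a dynamic compensator (Brasch and Pearson, 1970), with control of the norms.

## 4 Theoretical results

**Theorem 2.** *There is an absolute constant $C$ such that, for all $p\ge2$ and $t\ge0$,*
$$
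\mathbb P\big(d_0(G)>Cp^{-1/10}\log p+t\big)\le e^{-pt^2/2}.
$$

By (2.2), the sum of the squared errors in all $p^2$ coefficients of (2.1) can therefore be made $O_p(p^{-1/5}\log^2p)$. This is small enough to control the law of the whole panel.

**Corollary 1.** *With probability tending to one over $G$, model (2.1) has a stationary solution, and there is a Gaussian stationary SDPD process satisfying A1–A4 with the following property. For every $T$, the laws $\mathcal P_T$ and $\mathcal Q_T$ of $(y_1,\dots,y_T)$ under the two processes satisfy*
$$
2\,\mathrm{TV}(\mathcal P_T,\mathcal Q_T)^2\le \mathrm{KL}(\mathcal P_T\,\|\,\mathcal Q_T)\le C\,T\,p^{-1/5}\log^2p,
$$
*where $C$ depends only on $a$ and $\sigma$.*

Suppose that $T=o(p^{1/5}/\log^2p)$. Then a test of the hypothesis that some latent spatial matrix exists has asymptotic power at most its level against (2.1). This holds even if the test is designed with knowledge of $A$.

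**Remark 2:** The closure of $\mathcal S_p$ is invariant under similarity. So Corollary 1 also holds for $\Omega^{1/2}y_t$, for any positive definite $\Omega$. For diagonal $\Omega$, the coefficients then have variances $\sigma^2\Omega_{ii}/(p\,\Omega_{jj})$, as in a prior of Minnesota type (Litterman, 1986).

### 4.1 Limits of the approximation

**Theorem 3.** *(i) $p\,d_{\mathbb R}(G)^2\to\infty$ in probability.*

*(ii) With probability tending to one, every real matrix $B=S^{-1}D(\lambda_1)S$ with real $\lambda_1$ and $\|B-A\|_F\le\sigma$ satisfies*
$$
\sum_{i=1}^p(\lambda_{1i}-a)^2\le3\sigma^2\sqrt p,\qquad \|S\|\,\|S^{-1}\|\ge\exp(c\,p^{1/3}\log p).
$$

In any accurate representation, then, most of the dynamic coefficients are nearly equal and the spatial filter is nearly singular. Assumption A2 allows this, but a uniform bound on $S$ and $S^{-1}$ would not. Ran-Milo et al. (2024) find a comparable price for real eigenvalues in state space models with scalar input and output.

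**Remark 3:** The approximating process constructed for Corollary 1 must have cross-correlated errors $\varepsilon_t$. Otherwise its lag-one covariance matrix would be symmetric, by Lemma 1 of Parrella (2016). Its autoregressive matrix would then be diagonalized by a matrix with the same condition number as the square root of its covariance matrix. That condition number is bounded, contradicting Theorem 3(ii).

Not every large VAR can be approximated. For $-1\le\tau\le0$, put
$$
G_\tau=\alpha G-\beta G^\top,\qquad \alpha=\tfrac12\big(\sqrt{1-\tau}+\sqrt{1+\tau}\big),\quad \beta=\tfrac12\big(\sqrt{1-\tau}-\sqrt{1+\tau}\big).
$$
The off-diagonal entries still have variance $1/p$, but the effects of $i$ on $j$ and of $j$ on $i$ have correlation $\tau$.

**Theorem 4.** *Uniformly in $\tau\in[-1,0]$,*
$$
d_{\mathbb R}(G_\tau)=\beta\sqrt p+O_p(p^{-1/10}\log p).
$$
*In particular, if $\tau=-x/\sqrt p$ with $x\ge0$ fixed, then $d_{\mathbb R}(G_\tau)\to x/2$ in probability.*

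We do not determine the exact order of $d_{\mathbb R}(G)^2$ between the bounds of Theorems 2 and 3. Nor do we treat $\tau>0$ or non-Gaussian coefficients. The constants are large, and the results concern what the model can represent, not the performance of an estimator of $W$.

## A Appendix

**Lemma 1.** *For $p\ge2$, the closure of $\mathcal S_p$ is the set of real matrices with all eigenvalues in $[-1,1]$.*

**Proof.** This set is closed and contains $\mathcal S_p$. By perturbing the diagonal of a Schur form, we can approximate any of its members by $S^{-1}D(\lambda_1)S$, with $S$ real and with distinct $\lambda_{1i}\in(-1,1)$.

Let $S_d$ be the diagonal part of $S$. The polynomial $\det S\cdot\det S_d\cdot\det(S-S_d)$ is not identically zero, so a further small perturbation makes it nonzero. Take $\lambda_0=(1,\dots,1)^\top$ and $W=I-S_d^{-1}S$. Then A1, A2 and A4 hold, and the filter $S_d^{-1}S$ gives the same reduced form as $S$. $\square$

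**Lemma 2.** *Let $p/2\le n\le p$. Let $X$ be $n\times n$ with independent $N(0,1/p)$ entries, characteristic polynomial $\chi$ and eigenvalues $\mu_j$. With probability tending to one, the $\mu_j$ are distinct and nonzero, and:*

*(a) $|\mu_j|\le1+p^{-1/3}$ for all $j$;*

*(b) $|\mu_j^n/\chi'(\mu_j)|\le p^2$ for all $j$;*

*(c) $|\det(I-wX)|\le p^3$ and $\|\operatorname{adj}(I-wX)\|\le p^3$ for all $|w|\le1$.*

**Proof.** The eigenvalues are distinct and nonzero almost surely. The spectral radius of $\sqrt pX$ is $\sqrt n+O_p(\sqrt{\log n})$ (Rider and Sinclair, 2014), which gives (a).

The ratio in (b) is homogeneous of degree one. It therefore suffices to bound it by $n^2$ for a matrix with $N(0,1)$ entries. We use two formulas of Edelman (1997). A configuration of real eigenvalues $\xi_j$ and $l$ pairs $x_j\pm iy_j$, with $y_j>0$, has density
$$
2^lc_n\prod_{i<j}|\mu_i-\mu_j|\prod_je^{-\xi_j^2/2}\prod_je^{y_j^2-x_j^2}\operatorname{erfc}(\sqrt2y_j),\qquad c_n=\frac{2^{-n(n+1)/4}}{\prod_{j\le n}\Gamma(j/2)}.
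$$
The intensity of the eigenvalues in the upper half-plane is
$$
\sqrt{2/\pi}\;y\,e^{y^2-x^2}\operatorname{erfc}(\sqrt2y)\sum_{j=0}^{n-2}(x^2+y^2)^j/j!\,.
$$
This intensity is at most $y$, because $\operatorname{erfc}(s)\le e^{-s^2}$ for $s\ge0$.

Removing a real eigenvalue $\xi$ divides the Vandermonde product by $|\chi'(\xi)|$. Removing a pair $\mu,\bar\mu$ divides it by $|\chi'(\mu)|^2/(2\operatorname{Im}\mu)$. Integrating out the other eigenvalues gives
$$
\mathbb E\sum_{\xi\text{ real}}\frac{|\xi|^n}{|\chi'(\xi)|}=\frac{c_n}{c_{n-1}}\int_{\mathbb R}|\xi|^ne^{-\xi^2/2}d\xi=\frac{\sqrt2\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\le\sqrt n,
$$
$$
\mathbb E\sum_{\operatorname{Im}\mu>0}2\operatorname{Im}\mu\,\frac{|\mu|^{2n}}{|\chi'(\mu)|^2}\le\frac{2c_n}{c_{n-2}}\cdot\frac{\pi\,n!}2=2^{-3/2}\sqrt\pi\,n(n-1)\le n^2.
$$
By Markov's inequality, the two sums are at most $n^2$ and $n^3$ with probability tending to one. By the bounds on the intensity and the spectral radius, the probability that some eigenvalue has $0<\operatorname{Im}\mu<1/n$ tends to zero. This proves (b).

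For (c), write $\det(I-wX)=\sum_j(-w)^j\psi_j(X)$. Each $\psi_j$ is a signed sum of $n!/(n-j)!$ distinct multilinear monomials of degree $j$. Hence $\mathbb E\psi_j^2\le1$ and $\mathbb E\|\nabla\psi_j\|_F^2=jp\,\mathbb E\psi_j^2\le p^2$. Also
$$
\operatorname{adj}(I-wX)^\top=\sum_{j\ge1}(-w)^{j-1}\nabla\psi_j .
$$
Both quantities in (c) are thus bounded by $\sum_j(|\psi_j|+\|\nabla\psi_j\|_F)$, whose mean is $O(p^2)$. $\square$

**Lemma 3.** *Let $h_0$ be a real monic polynomial of degree $m$ with all zeros in $|z|<1$. There is an orthogonal matrix*
$$
\begin{pmatrix}J&b\\ \tilde b^\top&\omega\end{pmatrix}
$$
*of order $m+1$ with $\det(zI-J)=h_0(z)$ and the following property. For every real polynomial $q$ of degree less than $m$, there is $x\in\mathbb R^m$ with*
$$
x^\top(zI-J)^{-1}b=q(z)/h_0(z),\qquad \|x\|\le\max_{|z|=1}|q/h_0|.
$$

**Proof.** This is the standard input-normal realization. Take the companion matrix $J_0$ of $h_0$ and a cyclic vector $b_0$. The matrix $\Lambda=\sum_{j\ge0}J_0^jb_0b_0^\top(J_0^\top)^j$ is positive definite. Put $J=\Lambda^{-1/2}J_0\Lambda^{1/2}$ and $b=\Lambda^{-1/2}b_0$.

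Then $JJ^\top+bb^\top=I$, so $(J,b)$ can be completed to an orthogonal matrix. Moreover $\|x\|^2=\sum_j(x^\top J^jb)^2$, which is the mean square of $x^\top(zI-J)^{-1}b$ on the unit circle. So $x\mapsto x^\top(zI-J)^{-1}b$ is an isometry into the $m$-dimensional space of functions $q/h_0$, and hence onto it. $\square$

**Lemma 4.** *Take $h_0,J,b$ as in Lemma 3. Let $X$ be real of order $\ell\le p$, let $F$ be real of size $m\times\ell$, and let $M\ge p$. Suppose that*
$$
\frac{z^{\ell+m}}{\det(zI-X)}=h(z)+g(z),\qquad g(z)=\sum_j\frac{\theta_j}{z-\zeta_j},
$$
*where $h$ is a polynomial and the $\zeta_j$ are the distinct poles. Suppose also that*
$$
\sum_{j\ge0}\|X^j\|\le M,\quad \|F\|\le M,\quad \sum_j|\theta_j|\le\eta,\quad \min_{|z|=1}|h_0|\ge\frac1M,\quad \max_{|z|=1}|h-h_0|\le\eta.
$$
*Then*
$$
d_0\begin{pmatrix}J&F\\0&X\end{pmatrix}\le\frac1p+12M^7\eta.
$$

**Proof.** Put $Z=\sum_{j\ge0}(J^\top)^jFX^j$, $Y=J^\top Z$ and $v_0=Z^\top b$. Then $\|Y\|\le M^2$ and
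$$
JY+bv_0^\top-YX=Z-J^\top ZX=F.
$$
Thus, with $Q=\begin{pmatrix}I&Y\\0&I\end{pmatrix}$, every $v\in\mathbb R^\ell$ satisfies
$$
Q^{-1}\begin{pmatrix}J&bv^\top\\0&X\end{pmatrix}Q=\begin{pmatrix}J&F+b(v-v_0)^\top\\0&X\end{pmatrix}. \tag{A.1}
$$

Choose unit eigenvectors $r_j$ of $X$ for the $\zeta_j$, real for real $\zeta_j$ and conjugate for conjugate pairs. Let $s_j$ be the longer of $\operatorname{Re}r_j$ and $\operatorname{Im}r_j$, scaled to unit length. Following Bang (1951), choose signs $\epsilon_j$ that maximize the norm of $v=v_0+p^{-2}\sum_j\epsilon_js_j$. Reversing one sign cannot increase this norm, so $\epsilon_jv^\top s_j\ge p^{-2}$. Hence $|v^\top r_j|\ge p^{-2}/2$ for all $j$, and $\|v-v_0\|\le1/p$.

The vector $u=\sum_j\theta_jr_j/(v^\top r_j)$ is real. It satisfies $\|u\|\le2M^2\eta$ and $v^\top(zI-X)^{-1}u=g(z)$.

Since $h$ is real and monic of degree $m$, Lemma 3 provides vectors $x_0$ for $q=h-h_0$ and $x_1$ for $q=1$. They satisfy $\|x_0\|\le M\eta$ and $\|x_1\|\le M$. Define
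$$
B=\begin{pmatrix}J-bx_0^\top&bv^\top\\-ux_1^\top&X\end{pmatrix}.
$$
A Schur complement and the rank-one determinant formula give
$$
\det(zI-B)=\det(zI-X)\,h_0\Big(1+\frac{h-h_0}{h_0}+\frac g{h_0}\Big)=z^{\ell+m}.
$$
So $Q^{-1}BQ$ is nilpotent. By (A.1) and $\|b\|\le1$, its distance from the given matrix is at most
$$
p^{-1}+(1+M^2)^2(M\eta+2M^3\eta)\le p^{-1}+12M^7\eta.\qquad\square
$$

**Lemma 5.** *Let $N\ge3$ and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Define $L$ by $Le_t=e_{t+1}$ for $t<N$ and $Le_N=0$. Let $L'$ agree with $L$ except that $L'e_0=e_0$. There is an orthogonal $U$ with $Ue_N=e_N$ such that*
$$
\|UL'U^\top-L\|_F\le\frac8{\sqrt N},\qquad \sum_{s,t}U_{st}^2\,(1+|s-t|)\le CN\log N.
$$

**Proof.** Put $e=e_{N-1}$. Define $Z$ and $Z'$ from $L$ and $L'$ by changing the image of $e$ to $Ze=e_0$ and $Z'e=-e_1$. Then
$$
L=Z(I-ee^\top)+e_Ne^\top,\qquad L'=Z'(I-ee^\top)+e_Ne^\top. \tag{A.2}
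$$
Let $\alpha_j=2\pi j/N$ for $0\le j<N$ and $\beta_j=(2j-1)\pi/(N-1)$ for $1\le j<N$. The vectors
$$
f_j=\frac1{\sqrt N}\sum_{s=0}^{N-1}\exp(i\alpha_js)\,e_{N-1-s},\qquad g_j=\frac1{\sqrt{N-1}}\sum_{s=0}^{N-2}\exp(i\beta_js)\,e_{N-1-s}
$$
form orthonormal systems of eigenvectors of $Z$ and $Z'$, with eigenvalues $\exp(i\alpha_j)$ and $\exp(i\beta_j)$. Define $Ue_0=f_0$, $Ug_j=f_j$ and $Ue_N=e_N$. This unitary matrix is real, because $\bar f_j=f_{N-j}$ and $\bar g_j=g_{N-j}$ for $1\le j<N$.

Since $|\alpha_j-\beta_j|\le\pi/N$, we have $\|UZ'U^\top-Z\|_F\le\pi/\sqrt N$. Also $e^\top Ue=\sqrt{1-1/N}$, so $\|Ue-e\|\le\sqrt{2/N}$. By (A.2),
$$
\|UL'U^\top-L\|_F\le(\pi+3\sqrt2)/\sqrt N\le 8/\sqrt N.
$$

For $0\le s<N$ and $1\le t<N$, the number $\sqrt{N(N-1)}\,U_{st}$ is a geometric sum of terms of modulus one. Its ratio is $\exp(2\pi ix)$, where $x=t/(N-1)-(s+1)/N$ is within $1/N$ of $(t-s)/N$. Together with $|U_{st}|\le1$, this gives $|U_{st}|\le C/\min(d,N-d)$ when $d=|s-t|\ge1$.

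At most $2(N-d)$ pairs have a given $d$, so they contribute at most $CN/\min(d,N-d)$ to the sum. The diagonal and the column $t=0$ contribute $O(N)$. Summing over $d$ completes the proof. $\square$

**Proof of Theorem 1.** Divide the first $2k(N+1)$ coordinates into consecutive slices $0,\dots,N$ of size $2k$. Let $\Pi_1,\Pi_2$ project $\mathbb R^{2k}$ onto its first and second halves. For $t<N$, call a matrix entry *$t$-marked* in either of two cases:

- its column is in the first half of slice $t$ and its row comes after slice $t$;
- its row is in the second half of slice $t$ and its column comes after slice $t$.

Let $\mathcal M$ be the map that sets all marked entries to zero. For $X$ of order $N+1$, let
$$
K(X)=X\otimes O\Pi_1+X^\top\otimes\Pi_2O^\top,
$$
padded with zeros to order $p$. Note that $\|K(X)\|_F\le2\sqrt k\|X\|_F$.

We first reduce $G$. Its 0-marked entries form the matrix $\Gamma_0=(G_{31},G_{23}^\top)$. Put $\Theta_0=(\Gamma_0^\top\Gamma_0)^{1/2}$. An orthogonal change of the coordinates after slice 0, depending only on $\Gamma_0$, turns $\Gamma_0$ into $\binom{O\Theta_0}{0}$. All other entries remain independent $N(0,1/p)$ variables, independent of $\Gamma_0$.

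Repeat this for $t=1,\dots,N-1$. At step $t$, the $t$-marked entries form a Gaussian matrix $\Gamma_t$ of size $(p-2k(t+1))\times2k$, and we put $\Theta_t=(\Gamma_t^\top\Gamma_t)^{1/2}$. Entries marked earlier are not disturbed, since they vanish in the coordinates after slice $t$.

Thus $G$ is orthogonally similar to $\mathcal M(\tilde G)+K(L)+E$, where $\tilde G$ has the law of $G$ and
$$
\mathbb E\|E\|_F^2=\sum_{t<N}\mathbb E\|\Theta_t-I\|_F^2\le\sum_{t<N}\mathbb E\|\Theta_t^2-I\|_F^2\le N\Big[\frac{2k(2k+1)}p+2k\Big(\frac{2kN}p\Big)^2\Big]. \tag{A.3}
$$

The 0-marked entries of $P_O$ vanish, and its leading block is $O\Pi_1+\Pi_2O^\top$. Apply steps $1,\dots,N-1$ to it. This shows that $P_O$ is orthogonally similar to a matrix of the form $\mathcal M(\tilde G)+K(L')+E'$. Here $E'$ also cancels the leading $2k\times2k$ block of $\tilde G$, which adds $4k^2/p$ to the bound (A.3).

It remains to compare the means of $f$ at $\mathcal M(G)+K(L)$ and at $\mathcal M(G)+K(L')$. Let $V=(U\otimes I_{2k})\oplus I$, with $U$ from Lemma 5. The matrix $VGV^\top$ has the law of $G$, and
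$$
V[\mathcal M(G)+K(L')]V^\top-[\mathcal M(VGV^\top)+K(L)]=K(UL'U^\top-L)+E'',
$$
where $E''=V\mathcal M(G)V^\top-\mathcal M(VGV^\top)$. The first term has Frobenius norm at most $16\sqrt{k/N}$. For the second,
$$
\mathbb E\|E''\|_F^2=\frac1p\sum V_{ii'}^2V_{jj'}^2,
$$
where the sum runs over indices for which exactly one of $(i,j)$ and $(i',j')$ is marked.

The matrix $V$ preserves positions within slices and fixes the coordinates after slice $N-1$. So in a nonzero term, $i,i',j,j'$ lie in slices $s,s',t,t'<N$ with $\operatorname{sign}(s-t)\ne\operatorname{sign}(s'-t')$. The interval with endpoints $s,s'$ then meets the interval with endpoints $t,t'$, so one contains an endpoint of the other. Since $(U_{st}^2)$ is doubly stochastic,
$$
\mathbb E\|E''\|_F^2\le\frac{(2k)^2}p\cdot4\sum_{s,s'}U_{ss'}^2(1+|s-s'|)\le\frac{Ck^2N\log N}p.
$$
The invariance and the Lipschitz property of $f$ give the result. $\square$

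**Proof of Theorem 2.** We use Gaussian concentration: a 1-Lipschitz function of $G$ deviates from its mean by more than $t$ in a given direction with probability at most $e^{-pt^2/2}$. It therefore suffices to bound $\mathbb E\,d_0(G)$, and we may assume that $p$ is large. Put
$$
m=\lceil p^{1/5}\rceil,\quad k=3m,\quad n=p-2k,\quad \delta=\frac{80\log p}m,\quad R=1+3\delta,\quad \eta=p^{-77}.
$$
Then $p^{-1/5}\le\delta\le1/3$. Let $\mathcal E$ be the event that $\|G\|\le3$ and that $G_{33}$ satisfies the conclusions of Lemma 2. It has probability at least $1/2$.

*Choice of the filter.* Let $\chi$ and $\mu_j$ refer to $G_{33}$. On $\mathcal E$, consider
$$
\varphi(z)=\frac{z^n}{\chi(z)}=\frac1{\det(I-G_{33}/z)}=1+\sum_j\frac{\mu_j^n/\chi'(\mu_j)}{z-\mu_j}.
$$
By Lemma 2, $p^{-3}\le|\varphi(z)|\le p^4$ for $|z|\ge1+2\delta$. In that region $\|(I-G_{33}/z)^{-1}\|\le p^7$, so Cauchy's estimate gives
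$$
\|G_{33}^j\|\le p^7(1+2\delta)^j,\qquad j\ge0. \tag{A.4}
$$

Write
$$
z^m\varphi(Rz)=h(z)+\sum_j\frac{\theta_j}{z-\zeta_j},\qquad \zeta_j=\frac{\mu_j}R,\qquad \theta_j=\frac{\zeta_j^m\mu_j^n}{R\,\chi'(\mu_j)}, \tag{A.5}
$$
where $h$ is real and monic of degree $m$. Since $|\zeta_j|\le1-\delta$, we have $\sum_j|\theta_j|\le p^3e^{-m\delta}=\eta$. It follows that $|h|\ge p^{-4}$ on $|z|\ge1$ and $|h|\le2p^4$ on $|z|=1$.

The $m$ lower coefficients of $h$ therefore lie in $[-2p^4,2p^4]^m$. Cover this set by at most $p^{83m}$ cubes of side $p^{-78}$. One cube corresponds to an event $\mathcal E_0\subset\mathcal E$ with
$$
\mathbb P(\mathcal E_0)\ge\tfrac12p^{-83m}. \tag{A.6}
$$
Fix one value $h_0$ taken by $h$ on $\mathcal E_0$. This deterministic polynomial satisfies $|h_0|\ge p^{-4}$ on $|z|\ge1$. Throughout $\mathcal E_0$, we have $|h-h_0|\le\eta$ on $|z|=1$.

*Choice of $O$.* Take $J,b,\tilde b,\omega$ from Lemma 3 for $h_0$. Split $\mathbb R^k$ into three coordinate spaces of dimension $m$: an output space with basis $o_1,\dots,o_m$, a middle space, and an input space with basis $\iota_1,\dots,\iota_m$. With $\gamma_j=\sqrt{1-(j/m)^2}$, define $H$ by
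$$
H\iota_{j+1}=\gamma_j\iota_j,\quad Ho_j=\gamma_jo_{j+1}\quad(1\le j<m),\qquad Ho_m=0,
$$
$$
H\iota_1=b+\omega o_1,\qquad Hx=Jx+(\tilde b^\top x)\,o_1\quad\text{for $x$ in the middle space}.
$$
Here $b$ and $Jx$ are vectors of the middle space.

By the orthogonality in Lemma 3, the matrices $\Delta=(I-H^\top H)^{1/2}$ and $\Delta_*=(I-HH^\top)^{1/2}$ are diagonal. They vanish on the middle space, and
$$
\Delta\iota_j=\tfrac{j-1}m\iota_j,\qquad \Delta o_j=\tfrac jmo_j,\qquad \Delta_*\iota_j=\tfrac jm\iota_j,\qquad \Delta_*o_j=\tfrac{j-1}mo_j.
$$
Thus $\|\Delta-\Delta_*\|_F^2=2/m$.

Let $H_0$ be given by the same construction with $z^m$ in place of $h_0$. It is nilpotent and has the same $\Delta$ and $\Delta_*$. It agrees with $H$ on the range of $\Delta$, so $H_0\Delta=H\Delta=\Delta_*H$. Consequently
$$
O=\begin{pmatrix}H&-\Delta_*\\ \Delta&H_0^\top\end{pmatrix}\quad\text{is orthogonal, and}\quad P_O=\begin{pmatrix}H&0&G_{13}\\ \Delta-\Delta_*&H_0&0\\0&G_{32}&G_{33}\end{pmatrix}.
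$$

*The distance on $\mathcal E_0$.* Delete the block $\Delta-\Delta_*$ from $P_O$, and replace the block $J$ of $H$ by $RJ$. These changes have Frobenius norm at most $\sqrt{2/m}+3\delta\sqrt m$.

Order the coordinates as follows: the output, middle and input spaces of $H$, then those of $G_{33}$, then those of $H_0$. The matrix is now block upper triangular. Its first diagonal block, on the output space, is nilpotent, and so is its last, $H_0$. The part between them is
$$
R\begin{pmatrix}J&F\\0&X\end{pmatrix},\qquad X=\frac1R\begin{pmatrix}H_{\rm in}&F_{\rm in}\\0&G_{33}\end{pmatrix}.
$$
Here $H_{\rm in}$ is a nilpotent contraction of order $m$, $\|F_{\rm in}\|\le3$ and $\|F\|\le4$.

With $\ell=m+n$, the function $z^{\ell+m}/\det(zI-X)$ equals $z^m\varphi(Rz)$, so its expansion is (A.5). By (A.4),
$$
\sum_{j\ge0}\|X^j\|\le\sum_{j\ge0}4(j+1)p^7\Big(\frac{1+2\delta}R\Big)^j=4p^7\Big(\frac R\delta\Big)^2\le p^{10}.
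$$
Lemma 4 therefore applies with $M=p^{10}$. On $\mathcal E_0$ we obtain
$$
d_0(P_O)\le\sqrt{2/m}+3\delta\sqrt m+R\,(p^{-1}+12p^{-7})\le\frac{C\log p}{\sqrt m}.
$$

*Conclusion.* The matrix $O$ is deterministic, so $d_0(P_O)$ is a 1-Lipschitz function of $G$. Its lower tail bound and (A.6) give
$$
\mathbb E\,d_0(P_O)\le\frac{C\log p}{\sqrt m}+\sqrt{\frac{2(83m\log p+\log2)}p}\le Cp^{-1/10}\log p.
$$
Apply Theorem 1 with $f=d_0$ and $N=\lceil p^{2/5}\rceil$. Each of the three terms in its bound is $O(p^{-1/5}\log p)$. Hence $\mathbb E\,d_0(G)\le Cp^{-1/10}\log p$. $\square$

**Proof of Corollary 1.** By Theorem 2 and (2.2), with probability tending to one there is $B\in\mathcal S_p$ with $\|A-B\|_F\le\epsilon_p:=Cp^{-1/10}\log p$. Let $S$ be its spatial filter and take $\varepsilon_t=S\varepsilon_t^*$ in (1.1). Then A1–A4 hold, and the reduced form is $y_t=By_{t-1}+\varepsilon_t^*$.

For each fixed $j$, $\|G^j\|\le j+1+o_p(1)$ (Bai and Yin, 1986). Hence $\|A^j\|\le(j+1)(|a|+\sigma)^j+o_p(1)$, and the same bound holds for $B$. Choose $j$ so that its deterministic part is below $1/2$. It follows that, with probability tending to one, $\sum_i\|A^i\|^2$ and $\sum_i\|B^i\|^2$ are bounded by a constant.

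The stationary covariance matrices $\Sigma_A,\Sigma_B$ then lie between $I$ and $CI$. The identity
$$
\Sigma_B-\Sigma_A=\sum_{i\ge0}B^i\,(B\Sigma_AB^\top-A\Sigma_AA^\top)\,(B^\top)^i
$$
gives $\|\Sigma_B-\Sigma_A\|_F\le C\epsilon_p$. Let $x_i$ be the eigenvalues of $\Sigma_B^{-1/2}(\Sigma_A-\Sigma_B)\Sigma_B^{-1/2}$, so that $\sum_ix_i^2\le C\epsilon_p^2$. By the chain rule,
$$
\mathrm{KL}(\mathcal P_T\|\mathcal Q_T)=\frac12\sum_i\{x_i-\log(1+x_i)\}+\frac{T-1}2\,\|(A-B)\Sigma_A^{1/2}\|_F^2\le CT\epsilon_p^2.
$$
The other inequality is Pinsker's. $\square$

**Proof of Theorem 3.** (i) Fix $r\ge1$ and $M>0$. The traces $\operatorname{tr}G^{2j}$, $1\le j\le r$, converge jointly in law to independent variables $\xi_j\sim N(1,2j)$ (Nourdin and Peccati, 2010; Bordenave, Chafaï and García-Zelada, 2022). We also use the standard moment limits $p^{-1}\operatorname{tr}\{G^i(G^j)^\top\}\to\mathbf 1_{i=j}$ in probability.

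Suppose that $G+E$ has real spectrum and $\|E\|_F^2\le M/p$. Uniformly in such $E$,
$$
0\le\operatorname{tr}(G+E)^{2j}=\operatorname{tr}G^{2j}+2j\operatorname{tr}(G^{2j-1}E)+O_p(1/p).
$$
The moment limits give $\sum_{j\le r}\{\operatorname{tr}(G^{2j-1}E)\}^2\le M+o_p(1)$. Therefore
$$
\limsup_p\,\mathbb P\big(p\,d_{\mathbb R}(G)^2\le M\big)\le\mathbb P\Big(\sum_{j\le r}\frac{\min(\xi_j,0)^2}{4j^2}\le M\Big).
$$
As $r\to\infty$, the mean of the last sum diverges while its variance stays bounded. So the right-hand side tends to zero.

(ii) Write $B_0=(B-aI)/\sigma=G+E$, with $\|E\|_F\le1$. Its eigenvalues are $x_j=(\lambda_{1j}-a)/\sigma$. With probability tending to one,
$$
\sum_jx_j^2=\operatorname{tr}B_0^2\le\operatorname{tr}G^2+2\|G\|_F+1\le3\sqrt p,
$$
which is the first claim. Put $\epsilon=p^{-1/3}$. By concavity of the logarithm,
$$
\log|\det(B_0-i\epsilon I)|=\tfrac12\sum_j\log(x_j^2+\epsilon^2)\le-\tfrac14p\log p+p. \tag{A.7}
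$$

Let $s_j(\cdot)$ denote singular values in increasing order. Szarek (1991) shows that $\mathbb P(s_{j+1}(G)<cj/p)\le Ce^{-cj^2}$ for $j\le p/2$. By a union bound and monotonicity, there is $c_1\in(0,1)$ such that, with probability tending to one, $s_j(G)\ge c_1j/p$ for all $j\ge p^{2/3}$.

The matrix $E-i\epsilon I$ is the sum of a matrix of rank at most $q=\lceil p^{2/3}\rceil$ and a matrix of norm at most $2\epsilon$. Hence
$$
s_{j+q}(B_0-i\epsilon I)\ge\frac{c_1j}{2p}\qquad\text{for }4p^{2/3}/c_1\le j\le p-q.
$$
The logarithms of these singular values sum to at least $-Cp$. There are at most $Cp^{2/3}$ other singular values. Each is at least $\epsilon/\kappa$, where $\kappa=\|S\|\|S^{-1}\|$, because the $x_j$ are real. Comparison with (A.7) gives
$$
Cp^{2/3}\log(\kappa/\epsilon)\ge\tfrac14p\log p-Cp,
$$
which proves the second claim. $\square$

**Proof of Theorem 4.** Let $X^s$ and $X^a$ denote the symmetric and antisymmetric parts of $X$. If $B$ has real spectrum, then $\|B^s\|_F^2-\|B^a\|_F^2=\operatorname{tr}B^2\ge0$. So, for every $X$,
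$$
\|X^a\|_F-\|X^s\|_F\le\|(X-B)^a\|_F+\|(X-B)^s\|_F\le\sqrt2\,\|X-B\|_F.
$$
Now $G_\tau^a=(\alpha+\beta)G^a$ and $G_\tau^s=(\alpha-\beta)G^s$. The variables $p\|G^s\|_F^2$ and $p\|G^a\|_F^2$ are chi-squared with $p(p\pm1)/2$ degrees of freedom, so both norms equal $\sqrt{p/2}+O_p(p^{-1/2})$. Hence $d_{\mathbb R}(G_\tau)\ge\beta\sqrt p-O_p(p^{-1/2})$.

Conversely, multiplying a nearest nilpotent matrix to $G$ by $\alpha\le1$ gives
$$
d_{\mathbb R}(G_\tau)\le\beta\|G\|_F+d_0(G).
$$
Since $\|G\|_F=\sqrt p+O_p(p^{-1/2})$, Theorem 2 completes the proof. $\square$
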